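# Skiff: A Short Proof of Refinement and Safety for a Generated In-Kernel Proof Checker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Chang and Nagarakatte built Keel, a checker for eBPF proof certificates written in the C fragment EmbC. Their main theorem says that, whatever the kernel APIs return, the checker has no undefined behavior, preserves its caller's memory, leaks nothing, and accepts only what their functional checker accepts. We give a short proof of all these guarantees, and of their linear time and memory bounds, for a different EmbC implementation of the same specification, which we call Skiff. Skiff is generated from a functional program and keeps that program's whole state in one tree. Its proof needs one data-structure invariant and mentions no inference rule. We also prove that Skiff accepts every valid certificate whose evaluation fits its budgets, provided that no kernel call fails and no signal arrives. The results do not concern Keel's own C text, and we do not re-prove the logical soundness of the functional checker. Skiff has not been mechanized or measured.

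## 1 Introduction

**Checking certificates in the kernel.** When the eBPF verifier cannot establish a safety condition, it can rely on a refutation certificate from user space [14]. The kernel must then check that certificate. Keel [5] specifies this task by a pure functional checker, `check_Lean`, and implements it in EmbC. The result that its authors designate as their main one is the Refinement and Safety theorem [5, Theorem 5.4], which connects the two.

**Why the existing proof is long.** Keel's two checkers are separate programs with different data structures. Relating them takes a five-clause state correspondence, a three-clause footprint invariant, and a refinement argument for each of 50 rules. Hashing, compaction, loading and formula comparison need further lemmas. The cost bound [5, Theorem 6.3] is a second induction, over 174 functions.

**Our approach.** We derive the C program from the functional one. A functional program can be run by repeatedly rewriting a single binary tree at its root. To do this in C, one needs to match a pattern, build a template and discard unreachable nodes. We verify each of these operations once. The ingredients are classical, and the strategy is that of the verified Lisp runtime of Myreen and Davis [11] (see §8).

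**Results.** We use the specification, semantics, kernel contracts and cost model of [5]. For Skiff, we prove every conclusion of the Refinement and Safety theorem (Theorem 5.1) and linear time and memory bounds (Theorem 6.1). A program that always rejects would satisfy both statements, so we also prove that valid inputs within the budgets are accepted when the kernel cooperates (Theorem 6.2). These three proofs use no lemma or theorem of [5].

**Scope.** The simplification comes from changing the implementation. It proves that the functional checker has a safe EmbC refinement, but it does not verify Keel's particular C file. We also do not show that Skiff and Keel accept the same certificates under equal budgets.

## 2 Background and Motivation

We recall the definitions that we need from [5].

**Inputs.** A *word* is a natural number below A = 2³². The checker receives a handle `ubuf` to an untrusted certificate of n words. It also receives a pointer `phi` to m initialized cells of a live `u32` array, in which the formula φ is stored at index r. The numbers n, m and r are words. The input size is B = 4(n+m) bytes.

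**EmbC.** Memory is a list of typed blocks, each live or dead. Arithmetic is unsigned, expressions have no side effects, and `&&` short-circuits. Undefined behavior is modeled by getting *stuck*. Our code is well typed, compares pointers only with `NULL`, uses `break` only inside a loop, and ends in a `return`. It can therefore get stuck only in the following ways:

- using a dead block, or accessing a cell outside a live block;
- reading an uninitialized cell;
- performing an undefined division or shift;
- violating the precondition of a kernel call.

**Kernel calls.** An *oracle* chooses among the outcomes that these contracts allow.

| Call | Precondition | Outcome |
|---|---|---|
| `kvcalloc(k)` | k > 0 | null, or a fresh array of k zeros |
| `copy_from_bpfptr(p,ubuf,k)` | p addresses k cells of a live `u32` array | fills them with arbitrary words and returns 0, or leaves them uninitialized and returns 1 |
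| `kvfree(p)` | p is null or the base of a live block | the block, if any, becomes dead |
| `signal_pending()` | none | returns 0 or 1 |
| `cond_resched()` | none | no effect on memory |

**Cost.** Allocating k bytes costs k bytes and 1+2k ticks. Copying k bytes costs 1+k ticks. Every other transition costs one tick. We write T and M for the total ticks and bytes of a run.

**The specification.** A *tree* is a word or a pair ⟨u,u′⟩ of trees. Tuples nest to the right, and a list is a tuple that ends in 0. The *input tree* is u = ⟨n, r, ws⟩, where ws lists the n certificate words followed by the m formula words. Set spec(u) = 1 if

1. the certificate words decode to a certificate π;
2. the formula words encode a formula φ at index r, and the ASSUME step of π states φ up to renaming of variables; and
3. `check_Lean`(π) = accept.

Otherwise set spec(u) = 0. The decoder and `check_Lean` are terminating executable programs, and equality up to renaming is decidable. Hence spec is a total computable function.

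**Motivation.** Refinement says that the C program accepts only when spec(u) = 1. This does not depend on what the inference rules mean, so its proof should not have to examine them.

## 3 High-level Overview of Skiff

We start from a functional program for spec and turn it into rules that rewrite a tree at its root (§4). This tree holds the term pool, the conclusions, any hash maps and the call stack. Skiff stores it in one array, with children before parents, and runs the rules in one loop (§5). The array size and the number of iterations are fixed on entry, so the resource bounds follow by counting (§6).

**Threat model.** As in [5], the certificate and the oracle are arbitrary, and all statements are relative to the EmbC semantics and the kernel contracts.

## 4 The Functional Checker as a Rewriting Machine

**A functional language.** Patterns and expressions are given by

```
p ::= y | i | a | ⟨p,p⟩
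e ::= y | ω | ⟨e,e⟩ | f(e) | λy.e | e·e | case e of {p ⇒ e; …; p ⇒ e}
```

Here a is a word, y is a variable that matches anything, and i is a variable that matches only words. No variable occurs twice in a pattern. A *word expression* ω is an EmbC `u32` expression formed from literals, word variables and operators, and defined for all values of its variables. Examples are `i+1`, `i/2` and `i<i'`.

A *program* is a finite list of equations f(p) = e, where the free variables of e occur in p. Evaluation is by value and selects the first matching equation or branch. It is undefined if nothing matches, if a pattern inspects a closure, or if a non-closure is applied. Its *cost* is the number of calls, applications and case analyses performed.

Fix a program P whose function `main` computes spec on every input tree. Such a program exists, because the language contains the call-by-value λ-calculus and can read the bits of a word, so it is Turing complete. Our theorems hold for every such P.

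**The intended program.** The natural choice of P is the functional checker itself, with its decoder and the comparison with φ. Types and proofs are erased, and constructors become tagged tuples. With numbers stored as lists of words and arrays as binary tries, arithmetic on numbers below 2⁶⁴ and array accesses at such indices have bounded cost. For illustration, over a pool that stores each term once, the rule EQ_RESOLVE reads

```
eq_resolve(⟨pool,i1,i2⟩) = case get(⟨pool,i2⟩) of
  { ⟨EQ,i,y⟩ ⇒ case (i == i1) of {1 ⇒ ⟨SOME,y⟩; 0 ⇒ NONE};  z ⇒ NONE }
```

**Flat programs.** A *template* is an expression formed from variables, word expressions and pairs. We write tθ for the value of a template t under an assignment θ. A program is *flat* if each equation has one of the three forms on the left below, where t and s are templates. We number function names by distinct words and give each equation the rule on its right, in which j, z and k are fresh variables.

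| | Equation | Rule |
|---|---|---|
| (1) | f(p) = t | ⟨f, p, ⟨j,z,k⟩⟩ → ⟨j, ⟨t,z⟩, k⟩ |
| (2) | f(p) = g(t) | ⟨f, p, k⟩ → ⟨g, t, k⟩ |
| (3) | f(p) = h(⟨g(t), s⟩) | ⟨f, p, k⟩ → ⟨g, t, ⟨h,s,k⟩⟩ |

The *machine* of a flat program has trees as its states. A step applies the first rule whose left side matches the whole state, so the machine is deterministic.

**Lemma 4.1 (Flattening).** *There is a flat program with the following property. If P evaluates main(u) to a word at cost c, then the flat program evaluates main(u) to the same word at cost at most 2c.*

*Proof.* Rename bound variables apart. For an equation f(p) = e, let ȳ be the list of the variables of p. Repeatedly replace an outermost case, abstraction or application in a right side as follows. Here g is a fresh name, ℓ is a fresh label, and `app` is one new function.

| Expression | Replacement | New equations |
|---|---|---|
| case e₀ of {p₁ ⇒ e₁; …} | g(⟨e₀, ȳ⟩) | g(⟨p₁, ȳ⟩) = e₁, … |
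| λy.e₀ | ⟨ℓ, ȳ⟩ | app(⟨⟨ℓ, ȳ⟩, y⟩) = e₀ |
| e₁·e₂ | app(⟨e₁, e₂⟩) | none |

Each replacement removes one such construct. Represent a closure by its label and the values of ȳ. Each new call then evaluates the same branch or body as the construct it replaced, under corresponding bindings. By induction on the evaluation, results correspond and costs are equal.

Now no right side branches, so every call in it is evaluated, and their order is immaterial. Write an equation that is not flat as f(p) = C[g(t)], where g(t) is an innermost call. Replace it by

> f(p) = h(⟨g(t), ȳ⟩)  and  h(⟨z, ȳ⟩) = C[z],

with h and z fresh. This preserves values. The first equation is flat and the second has one call fewer than the original, so the process ends. In an evaluation, each call of a new function h is paired with the old call g(t) in its argument. Hence the cost at most doubles. ∎

From now on we use the machine of this flat program. Let `halt` be a name that has no equations, and put

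> start(u) = ⟨main, u, ⟨halt,0,0⟩⟩,  final(a) = ⟨halt, ⟨a,0⟩, 0⟩.

No rule applies to a state final(a).

**Lemma 4.2 (The machine computes the specification).** *If P evaluates main(u) at cost c on an input tree u, then the machine goes from start(u) to final(spec(u)) in at most 2c steps.*

*Proof.* We show by induction on d that if the flat program evaluates f(v) to v′ at cost d, then

> ⟨f, v, ⟨j,z,k⟩⟩ reaches ⟨j, ⟨v′,z⟩, k⟩ in d steps, for all trees j, z, k.

The first rule that matches this state belongs to the first equation of f that matches v, say with assignment θ. For form (1), that step proves the claim. For form (2), follow it with the induction hypothesis for g(tθ).

For form (3), the step gives ⟨g, tθ, ⟨h, sθ, ⟨j,z,k⟩⟩⟩. The hypothesis for g leads to ⟨h, ⟨v″, sθ⟩, ⟨j,z,k⟩⟩, where v″ is the value of g(tθ). The hypothesis for h then gives the claim.

Apply the claim to main(u) and use Lemma 4.1. ∎

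## 5 The Generated Checker in EmbC and Its Refinement

### 5.1 The Program

**Budgets.** Let p₁ → t₁, p₂ → t₂, … be the rules of the machine. Let K ≥ 6 bound the number of pairs in each right side. The space and step budgets are

> S = s₁(n+m) + s₀,  W = w₁(n+m) + w₀.

As in [5], the coefficients are a matter of policy. They may be any positive integers for which W and 24(2S+K) stay below 2⁶⁴ for all words n and m. This holds, for example, if they and K are at most 2²⁴. No size or index below then overflows.

**Nodes.** The `u64` array `heap` has room for 2S+K nodes, numbered from A upward. A number below A stands for itself as a word. The nodes in use are those below `top`, and `x` is the root. Node v has two children and a scratch field:

```
Lft(v) = heap[3*(v-A)]   Rgt(v) = heap[3*(v-A)+1]   Aux(v) = heap[3*(v-A)+2]
```

These names, `MATCH`, `BUILD` and `COMPACT` are macros that are expanded when the program is generated. We omit casts between integer widths.

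**Matching.** For a pattern p and an EmbC expression e, define

```
MATCH(y, e)      = 1
MATCH(i, e)      = e < A
MATCH(a, e)      = e == a
MATCH(⟨p,p'⟩, e) = e >= A && MATCH(p, Lft(e)) && MATCH(p', Rgt(e))
```

The *path* of a variable of p is the expression that this recursion passes to it.

**Building.** Let t be a template with k ≥ 1 pairs, numbered 0, …, k−1 with children before parents. The *code* of pair j is `top+j`, and the code of a variable is its path. The code of a word expression is that expression with paths in place of its variables, computed in `u32`. Then `BUILD(t)` is

```
Lft(top+j) = code of the left part of pair j;     // one copy of these two
Rgt(top+j) = code of the right part of pair j;    // lines for each j < k
top = top + k;  x = top - 1;
```

**Compacting.** Let `MARK(e)` abbreviate `if (e >= A) Aux(e) = 1`, and let `FWD(y)` abbreviate `if (y >= A) y = Aux(y)`. Then `COMPACT` is

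```
v = A;    while (v < top) { Aux(v) = 0;  v = v + 1; }
MARK(x);  while (v > A) {
            v = v - 1;
            if (Aux(v) != 0) { MARK(Lft(v));  MARK(Rgt(v)); } }
d = A;    while (v < top) {
            if (Aux(v) != 0) {
              v1 = Lft(v);  v2 = Rgt(v);  FWD(v1);  FWD(v2);
              Lft(d) = v1;  Rgt(d) = v2;  Aux(v) = d;  d = d + 1; }
            v = v + 1; }
FWD(x);   top = d;
```

**The checker.** The locals `ok`, `err` and `w` have type `u32`. The other integer locals, and the arithmetic shown, use `u64`. In lines 10 and 11, each program variable is its own path.

```
 1 u32 check_C(u32 *phi, u32 m, u32 r, bpfptr ubuf, u32 n) {
 2   S = s1*(n+m) + s0;  fuel = w1*(n+m) + w0;  ok = REJECT;  err = 1;
 3   cert = kvcalloc_u32(n + 1);  heap = kvcalloc_u64(3*(2*S + K));
 4   if (cert != NULL && heap != NULL) err = copy_from_bpfptr(cert, ubuf, n);
 5   if (err == 0) {
 6     top = A;  x = 0;  q = n + m;
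 7     while (q > 0) {
 8       q = q - 1;
 9       if (q < n) w = cert[q]; else w = phi[q - n];
10       BUILD(⟨w, x⟩); }
11     BUILD(⟨main, ⟨n, r, x⟩, ⟨halt, 0, 0⟩⟩);
12     while (fuel > 0) {
13       fuel = fuel - 1;
14       cond_resched();  err = signal_pending();  if (err != 0) break;
15       if (top > A + 2*S) { COMPACT;  if (top > A + S) break; }
16       if (MATCH(p1, x)) { BUILD(t1); }
17       else if (MATCH(p2, x)) { BUILD(t2); } ...     // one branch per rule
18       else break; }
19     if (MATCH(⟨halt, ⟨1, 0⟩, 0⟩, x)) ok = ACCEPT; }
20   kvfree(heap);  kvfree(cert);  return ok; }
```

### 5.2 Refinement and Safety

**Theorem 5.1 (Refinement and Safety for Skiff).** *Let the program `check_C` above be called in a memory in which `phi` points to m initialized cells of a live `u32` array that encode φ at index r. For every user buffer and every oracle, the call never gets stuck, and it returns. Moreover:*

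1. *every block of the initial memory is unchanged, and every block allocated during the call is dead;*
2. *if the call accepts, then the copied words decode to a certificate π whose ASSUME step states φ up to renaming, and `check_Lean`(π) = accept.*

The proof uses one invariant and a lemma for each of the three operations.

**Definition 5.2 (Heap invariant).** The invariant J holds if `heap` is the base of a live array of 3(2S+K) initialized cells, and

> A ≤ top ≤ A+2S+K,  x < top,  and  Lft(v), Rgt(v) < v whenever A ≤ v < top.

Under J, every v < top *represents* a tree. Put tree(v) = v if v < A, and tree(v) = ⟨tree(Lft(v)), tree(Rgt(v))⟩ otherwise.

**Lemma 5.3 (Matching).** *Assume J, and let e evaluate to v < top. Then `MATCH(p,e)` is defined, and it is true exactly when p matches tree(v). In that case, the path of each variable reads only nodes below `top` and represents the tree that the variable matched.*

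*Proof.* Use induction on p. The first three cases hold because tree(v) is a word exactly when v < A, and it then equals v. In the pair case, the children are read only after the test v ≥ A succeeds. By J, these reads are defined and give numbers below `top`, so the induction hypothesis applies. ∎

**Lemma 5.4 (Building).** *Assume J and top ≤ A+2S. Let t have between 1 and K pairs. Suppose that the path of each variable y of t reads only nodes below `top` and represents θ(y). Then `BUILD(t)` does not get stuck, preserves J, and ends with tree(x) = tθ.*

*Proof.* The stores go to nodes top+j with j < K, which are in bounds. They change no node below `top`, so every path keeps its value and its tree. A value stored in node top+j is a word, the value of a path, or top+j′ with j′ < j. Each of these is less than top+j, so J holds at the end. By induction on j, node top+j represents the value of pair j under θ. The last pair is t itself. ∎

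**Lemma 5.5 (Compacting).** *Under J, `COMPACT` terminates without getting stuck, preserves J and tree(x), and retains exactly the nodes reachable from x.*

*Proof.* Each loop makes one pass over the nodes in use. The first two loops change only scratch fields, and by J they access only nodes in use. The second loop visits every parent before its children. By downward induction, it marks exactly the reachable nodes.

Let σ fix all words and send the marked nodes, in increasing order, to A, A+1, …. Then σ is strictly increasing and σ(v) ≤ v. We claim that when the third loop reaches v:

- the nodes from v upward are as marking left them;
- d − A is the number of marked nodes below v;
- each marked node v′ < v has Aux(v′) = σ(v′), and the children of σ(v′) are the σ-images of the original children of v′.

This holds for v = A, and skipping an unmarked node preserves it. If v is marked, its children are words or smaller marked nodes, so `FWD` applies σ to them. The results are stored at d = σ(v), which is at most v and exceeds all earlier destinations. The only scratch field written is Aux(v). Thus the claim is preserved, and every access is to a node in use.

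At the end, the root is σ(x), which is below the new `top`. Children precede parents because σ is increasing, so J holds. By induction on a marked node v, node σ(v) now represents the tree that v represented before. ∎

*Proof of Theorem 5.1.* Both allocation sizes are positive. The copy runs only if both allocations succeed, and it fills n of the n+1 cells of `cert`. If any of these three calls fails, control passes to line 20 with `ok = REJECT`.

Otherwise, line 6 establishes J. Line 9 reads only copied cells of `cert` and the m given cells of `phi`. Before each `BUILD` in lines 10 and 11, at most n+m ≤ S nodes are in use. By Lemma 5.4, line 12 is therefore reached with J and with tree(x) = start(u), where u is the input tree.

The main loop preserves the following assertion, including at each `break`:

> J holds, and tree(x) is a state of the machine's run from start(u).

Line 14 does not affect it, and line 15 preserves it by Lemma 5.5. If control passes line 15, then top ≤ A+2S. By Lemmas 5.3 and 5.4, lines 16–18 then perform one machine step, or leave the loop if no rule matches. Nothing gets stuck, and the loop ends because `fuel` decreases.

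By Lemma 5.3, the test in line 19 is defined and succeeds only if tree(x) = final(1). This state has no successor. A deterministic run contains at most one such state, and by Lemma 4.2 that state is final(spec(u)). Acceptance therefore implies spec(u) = 1, which is part (2).

Every run reaches line 20. The pointers `heap` and `cert` are assigned only in line 3, and each is null or the base of its own fresh block. All writes go to these blocks. Line 20 frees each of them once, and there is no other allocation or deallocation. So both frees are legal, and part (1) holds. ∎

## 6 Time and Memory Bounds by Counting

**Theorem 6.1 (Cost Bound for Skiff).** *There is a constant R, depending only on the generated program, such that every call as in Theorem 5.1 satisfies*

> M ≤ 4(n+1) + 24(2S+K) = O(B)  *and*  T ≤ R(S+W) = O(B).

*Proof.* The bound on M is the sum of the two allocations. The loading loop runs at most n+m times and the main loop at most W times. Hence at most N = n+m+K(W+1) nodes are ever built.

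A compaction that starts with U nodes makes 3U loop iterations. Unless the `break` in line 15 follows it, it starts with U > 2S and leaves at most S nodes, so it removes more than U/2. No more nodes are removed than were built, so these values of U sum to at most 2N. At most one compaction is followed by that `break`, and it has U ≤ 2S+K. The total number of loop iterations is therefore at most

> n + m + W + 3(2N + 2S + K) = O(S+W).

The program text bounds the number of transitions outside the loops, and the number in one iteration apart from its inner loops. Each transition costs one tick, except that the allocations and the copy cost at most 2M+4n more in total. ∎

For example, take S = 2(n+m)+2¹⁴ and suppose that K ≤ 10⁴. Then M ≤ 4n + 24B + 2²⁰, which is within Keel's memory budget.

**Valid certificates are accepted.** The next theorem shows that the guarantees above are not obtained by rejecting needlessly.

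**Theorem 6.2 (Acceptance).** *In a call as in Theorem 5.1, suppose that the allocations and the copy succeed, that no signal is pending, and that spec(u) = 1. Let P evaluate main(u) at cost c, with 2c ≤ W. Then the call accepts if either*

- *(a) n+m+K(2c+1) ≤ 2S, or*
- *(b) every state of the machine's run has at most S pairs.*

*Proof.* By Lemma 4.2, the machine reaches final(1) in at most 2c ≤ W steps. Under (a), at most 2S nodes are ever built, so compaction never runs. Under (b), compaction leaves at most S nodes, because each reachable node contributes at least one pair to tree(x). In both cases the `break` in line 15 is never taken. Before final(1) is reached, some rule matches and fuel remains. So the loop ends in final(1), and line 19 accepts. ∎

In particular, the inputs with c ≤ κ(n+m+1) satisfy both 2c ≤ W and (a) under the linear budgets w₀ = w₁ = 2κ and s₀ = s₁ = K(κ+1). This holds for every positive integer κ for which these budgets meet the overflow condition of §5.1.

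**Total correctness.** Theorems 5.1 and 6.1 give all the implementation guarantees. To conclude further that an accepted φ is unsatisfiable, one combines them with the soundness of the functional checker [5, Theorem 4.4], exactly as for Keel. That separate theorem concerns bit-vector logic, and we offer no new proof of it.

## 7 Comparison with Keel

**Proof obligations.** The table shows what replaces each part of the original argument.

| Keel [5] | Skiff |
|---|---|
| Five-clause state correspondence | The invariant J and the single value tree(x) |
| Footprint invariant carried through all helper and rule functions | Two allocations on entry and two frees on exit |
| Refinement of 50 rule checks, hash insertion, decoding and formula comparison | Lemmas 4.1, 4.2, 5.3 and 5.4, which are independent of the checker |
| Seven-loop compaction, with citation liveness and rehashing | Three passes from one root |
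| Potential argument over 174 functions | One count of loop iterations |

The third row is the main saving. Skiff has no separately written C version of a rule that could disagree with the functional one. Compaction is simpler because the functional program cannot observe node numbers. Its pool indices and hash values are ordinary data, so they need no repair when nodes move.

**What is given up.** Keel is machine-checked, runs in the kernel and has been evaluated on real certificates. We have not generated Skiff from the Lean source. A mechanization would need to produce a concrete P and certify that it computes spec. This is a statement about two pure functional programs, of the kind that proof-producing translation automates for HOL [12]. We also expect Skiff to be slower than Keel and to need a larger memory budget for the same certificates. It reserves that whole budget on entry.

## 8 Related Work

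**In-kernel checking.** BCF [14] introduced the certificates considered here. Keel [5] gives the only earlier proof of the theorem that we know. From it we take the specification and the semantics, as well as the ideas of rejecting when a linear budget runs out and of sliding a topologically ordered pool.

**Checkers on verified runtimes.** The closest precedent for our strategy is Jitawa [11], a verified Lisp runtime on which the Milawa prover was proved sound down to machine code [6]. The checker cake_lpr [15] relies on the CakeML compiler in a similar way. Our contribution is to show how small such a runtime and its proof can be when they need only meet Keel's contract.

**Functional code without a hosted runtime.** Encore! [4] runs code extracted from Rocq on microcontrollers, using continuations, a bump-allocated arena and a compacting collector. Its architecture is close to ours, and its compiler correctness is stated as a conjecture.

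**Program transformations and collectors.** Section 4 combines lambda lifting [8], naming of intermediate results [7] and defunctionalization [13]. The machine is an instance of the correspondence between evaluators and abstract machines [1]. Deducing refinement from a forward simulation and determinism is standard in compiler verification [10]. The collector is a variant of Lisp 2 sliding compaction [9]. It uses the fact that immutable nodes point only to older nodes, as do the collectors in [2, 3].

## 9 Conclusion

Keel's functional checker has an EmbC implementation whose refinement, memory safety and linear resource bounds follow from five short lemmas and a counting argument. The proof is unchanged when inference rules are added. Whether a checker generated in this way is efficient enough for the kernel remains to be measured.

## 10 AI Use

This paper was written by an AI system, Claude. Its proofs have not been checked by a proof assistant, and its code has not been run.
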